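# The Parisi and Coppersmith-Sorkin Formulas as Lower Bounds: Unequal Rates and Independent Rows

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** In an m × n matrix of i.i.d. exp(1) costs, the expected cost of the smallest k-assignment is given by the Coppersmith-Sorkin formula, which includes Parisi's sum Σ 1/i². Nair, Prabhakar and Sharma proved it by finding the law of certain increments between near-optimal matchings. We show that the formula and the increment law are the equality cases of more general inequalities. For independent exponential costs with arbitrary rates, the optimal cost is stochastically at least the cost obtained when every rate is replaced by the root mean square of the rates. For independent rows with arbitrary laws, positive costs and an almost surely finite and unique optimum, the increment law becomes an inequality in convex order. We also show that every bipartite graph with n + n vertices, average degree d and i.i.d. exp(1) edge costs has expected assignment cost at least ζ(2)n/(d + 0.731). The constant 0.731 cannot be replaced by 0.6.

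## 1. INTRODUCTION

An $m\times n$ matrix $\mathbf C=[c_{ij}]$ records the cost of running each of $m$ jobs on each of $n$ machines. For $1\le k\le\min(m,n)$, a *$k$-matching* is a set of $k$ entries in distinct rows and distinct columns. Let $\mathrm{opt}_k(\mathbf C)$ be the least sum of such a set. Given a nonzero matrix $\mathbf R=[r_{ij}]$ of nonnegative rates, let $C_k(\mathbf R)$ denote $\mathrm{opt}_k(\mathbf C)$ when the $c_{ij}$ are independent exponentials with rates $r_{ij}$.

For the all-ones matrix $\mathbf J$, Nair, Prabhakar and Sharma [16] and Linusson and Wästlund [13] proved the conjecture of Coppersmith and Sorkin [7]:

$$\mathbb E\,C_k(\mathbf J)=C(k,m,n):=\sum_{i,j\ge0,\ i+j<k}\frac1{(m-i)(n-j)}.\tag{1.1}$$

When $k=m=n$ this equals $\sum_{i\le n}1/i^2$, as Parisi [17] had conjectured. The proof in [16] deletes a row and finds the law of the increments between near-optimal matchings of what remains (Theorems 2.4 and 6.3 there). It relies on the entries being i.i.d. exponentials.

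We extend these results in three ways.

First, let the rows be independent with arbitrary, possibly different, laws. Assume that the costs are positive and that the optimum is almost surely finite and unique. Consider the conditional probabilities with which a row takes each column, given the other rows. Theorem 2.3 says that, on average over the rows, these are at least as spread out as in the i.i.d. exponential case. Its equality case contains both increment theorems of [16].

Second, (1.1) extends to every rate matrix as an inequality:

$$\mathbb E\,C_k(\mathbf R)\ \ge\ C(k,m,n)\Big/\Big(\frac1{mn}\sum_{i,j}r_{ij}^2\Big)^{1/2}.\tag{1.2}$$

Equality holds for equal rates. Theorem 6.1 proves a stronger comparison, between the distributions themselves.

Third, although (1.2) is false with the arithmetic mean of the rates, a slightly weakened form is true (Corollary 2.6). In particular, put i.i.d. exp(1) costs on the edges of any bipartite graph with $n+n$ vertices and $nd$ edges. Then

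$$\mathbb E(\text{cost of the smallest perfect matching})\ \ge\ \frac{\pi^2}{6}\cdot\frac{n}{d+0.731}.\tag{1.3}$$

A disjoint union of copies of $K_{d,d}$ has expected cost below $\frac{\pi^2}{6}\cdot\frac n{d+0.6}$. So Parisi's value is the minimum over all such graphs up to a factor $1+O(1/d)$. We do not prove that it is the exact minimum.

### 1.1. Background and Related Work

Aldous [1] proved that $\mathbb E\,C_n(\mathbf J)\to\zeta(2)$. For i.i.d. costs, much more than the mean is now known. Wästlund [25] gives a recursion for the whole law of $C_k(\mathbf J)$, and Mordant [15] proves a central limit theorem for uniform costs.

Less is known for unequal rates. Buck, Chan and Robbins [4] showed that $\mathbb E\,C_k(\mathbf R)$ is a rational function of the rates. They conjectured a formula for rate matrices of rank one, which Wästlund [24] proved. Linusson and Wästlund [14] treat arbitrary rates when there is a $(k-1)$-matching of cost zero. The inequality of Dyer, Frieze and McDiarmid [9] gives upper bounds for general rates. Frieze and Johansson [10] obtain the asymptotic value $\zeta(2)/p$ on the random bipartite graph of edge density $p$ when $np\gg\log^2n$. The bounds (1.2) and (1.3) hold for all sizes and assume nothing about the rank of $\mathbf R$ or the structure of the graph.

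Several of our ideas have precedents.

- The functional of Section 4 is, up to sign, the mixed integral of Philippon and Sombra [18]. Its concavity is Shephard's theorem on shadow systems [21].
- Lemma 4.3 is a form of the known link between mixed volumes and resultants [22], and averaging a random body inside a mixed volume is in the spirit of Vitale [23].
- The transport cost of a row is, up to sign, the generalized entropy of choice of Galichon and Salanié [11]. For unit rates, the formula for $p_{ij}$ in Lemma 2.4 also appears in [8].
- Part (ii) of Theorem 2.3 resembles Border's inequality for auctions [2]. The equality case of part (i) is a distribution-free law of the kind found by Campi and Garatti [5].
- Lemma 6.3 is related to Ginibre's variance bound [12]. The small-cost limit of Theorem 6.1 is the permanent inequality of Carlen, Lieb and Loss [6].

Section 2 states Theorem 2.3 and deduces (1.3) from it. Section 3 outlines its proof, Section 4 develops the geometry, and Section 5 gives the proof. Section 6 proves (1.2) by a separate argument, and Section 7 lists open questions.

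### 1.2. Conventions

1. $X\sim\exp(\lambda)$ means $\mathbb P(X>x)=e^{-\lambda x}$. Rate $0$ means $X=\infty$, which represents a missing edge.
2. For a vector $p\ge0$, $|p|$ is the sum of its coordinates. The unit vectors are $e_j$.
3. We write $\Gamma=\{p\in\mathbb R_+^n:|p|\le1\}$ and $u_l=(e_1+\dots+e_l)/l$.
4. A function is *symmetric* if permuting the coordinates does not change it.
5. We write $x_+=\max(x,0)$ and $\ell(g)=-\log(1-g)$.

## 2. PRELIMINARIES

Fix $k,m,n$. Call a random $m\times n$ matrix *admissible* if its rows are independent, its entries lie in $(0,\infty]$, and almost surely its smallest $k$-matching is unique and has finite cost. Entries in the same row may be dependent.

**Definition 2.1 (Choice vectors).** Let $p_{ij}$ be the conditional probability, given all rows other than row $i$, that the smallest $k$-matching uses the entry $(i,j)$. The *choice vector* of row $i$ is $p_i=(p_{i1},\dots,p_{in})\in\Gamma$.

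Note that $\sum_i\mathbb E|p_i|=k$.

**Definition 2.2 (Reference vector).** Let $(D_0,\dots,D_{m-1})$ be uniformly distributed on the probability vectors in $\mathbb R^m$. Put
$$Q=\sum_{a=0}^{k-1}D_a\,u_{n-a}\in\Gamma.$$

For example, let $k=m=n=2$ and $\xi_i=c_{i1}-c_{i2}$, with finite costs. Row 1 takes column 1 when $\xi_1<\xi_2$. If the rows are i.i.d., then $p_{11}$ is uniform on $[0,1]$, so the decreasing rearrangement of $p_1$ has the law of $Q$. If instead $\xi_1<\xi_2$ always, then $p_1=(1,0)$, which is more spread out.

Here is the first main result.

**Theorem 2.3.** *Let $\mathbf C$ be admissible.*

*(i) For every continuous symmetric convex function $\psi$ on $\Gamma$,*
$$\frac1m\sum_{i=1}^m\mathbb E\,\psi(p_i)\ \ge\ \mathbb E\,\psi(Q).$$
*If the rows are identically distributed and the entries within a row are exchangeable, then equality holds, and the decreasing rearrangement of $p_i$ has the law of $Q$.*

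*(ii) For every column $j$ and all $s_1,\dots,s_m\in[0,1]$,*
$$\sum_{i=1}^m\mathbb E\min(p_{ij},s_i)\ \le\ 1-\prod_{i=1}^m(1-s_i).$$

The proof is in Section 5. We first work out what the theorem says about exponential costs.

**Lemma 2.4.** *Let the $c_{ij}\sim\exp(r_{ij})$ be independent, and suppose that some $k$-matching has only positive rates. Then*
$$\mathbb E\,C_k(\mathbf R)=\sum_{i=1}^m\mathbb E\int_0^\infty\ell\Big(\sum_j(p_{ij}-r_{ij}s)_+\Big)\,ds.$$

*Proof.* Condition on all rows but row $i$. Let $W_j$ be the least cost of a $(k-1)$-matching that avoids row $i$ and column $j$. Let $V$ be the least cost of a $k$-matching that avoids row $i$. These may be infinite. The optimal cost is $\min\{V,\min_j(c_{ij}+W_j)\}$. Put
$$F(x)=\exp\Big(-\sum_jr_{ij}(x-W_j)_+\Big),\qquad\sigma(x)=\int_x^VF\quad(x<V),$$
and $\sigma(x)=0$ for $x\ge V$. Either $V<\infty$ or $F$ decays exponentially. Hence $\sigma$ is a decreasing bijection from $(-\infty,V)$ to $(0,\infty)$.

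The event that $(i,j)$ is used and the optimal cost is $x$ has density $r_{ij}F(x)$ on $W_j<x<V$. So $p_{ij}=r_{ij}\sigma(W_j)$, and row $i$ contributes expected cost
$$\int_{-\infty}^V\sum_jr_{ij}(x-W_j)_+F(x)\,dx=\int_{-\infty}^V(-\log F)\,F\,dx.$$
For $x<V$,
$$\sum_j\big(p_{ij}-r_{ij}\sigma(x)\big)_+=\sum_{j:W_j<x}r_{ij}\int_{W_j}^xF=1-F(x).$$
Now substitute $s=\sigma(x)$, take expectations and sum over $i$. ∎

**Remark 2.5.** Theorem 2.3 contains the increment theorems of [16]. Take $\mathbf R=\mathbf J$. Sort the $W_j$ as $W_{(1)}\le\dots\le W_{(n)}$ and put $W_{(n+1)}=V$. Then $p_{(l)}=\sigma(W_{(l)})$ is the decreasing rearrangement of $p_i$, with $p_{(n+1)}=0$, and
$$l\,(p_{(l)}-p_{(l+1)})=F(W_{(l)})-F(W_{(l+1)}),\qquad\frac{F(W_{(l+1)})}{F(W_{(l)})}=e^{-l(W_{(l+1)}-W_{(l)})}.$$
The equality case therefore says that $F(W_{(l)})=1$ for $l\le n-k+1$, and that the later values are the successive largest of $m-1$ independent uniform variables (followed by $0$ if $k=m$). Equivalently, the increments
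$$W_{(l+1)}-W_{(l)}\sim\exp\big(l(m+n-k-l)\big),\qquad n-k+1\le l\le n,$$
are independent. For the $(m-1)\times n$ matrix left after deleting row $i$, this gives Theorem 2.4 of [16] when $k=m$, and Theorem 6.3 of [16] when $k<m$.

Part (ii) bounds the cost for arbitrary rates. Define the continuous version of (1.1),
$$I(k,m,n)=\iint_{a,b\ge0,\ a+b<k}\frac{da\,db}{(m-a)(n-b)}.$$
Bounding the integrand on each unit square by its value at the lower corner gives
$$I(k,m,n)\ge\tfrac12\big(C(k-1,m,n)+C(k,m,n)\big).$$

**Corollary 2.6.** *Let $\mathbf R\neq0$ be a rate matrix whose entries have arithmetic mean $\bar r$ and maximum $r_{\max}$. Then*
$$\mathbb E\,C_k(\mathbf R)\ \ge\ \frac{I(k,m,n)}{\bar r+r_{\max}/\max(m,n)}.\tag{2.1}$$
*If $k=m=n$, $r_{\max}=1$ and $\sum r_{ij}=nd$, then*
$$\mathbb E\,C_n(\mathbf R)\ \ge\ n\sum_{l\ge1}\frac1{l(ld+1)}\ \ge\ \frac{\zeta(2)\,n}{d+\zeta(3)/\zeta(2)}.\tag{2.2}$$

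*Proof.* If no $k$-matching has only positive rates, the expectation is infinite. Otherwise the cost matrix is admissible. By scaling and transposing, assume $r_{\max}=1$ and $m\ge n$. Let $d=m\bar r$ be the average column sum of $\mathbf R$.

Fix $s\in(0,1)$, and apply Theorem 2.3(ii) to each column $j$ with $s_i=r_{ij}s$. Since $\sum\mathbb E\,p_{ij}=k$,
$$\sum_{i,j}\mathbb E(p_{ij}-r_{ij}s)_+\ \ge\ k-n+\sum_j\prod_i(1-r_{ij}s)\ \ge\ k-n+n(1-s)^d.$$
The last step uses $1-rs\ge(1-s)^r$ for $0\le r\le1$, and then the convexity of $t\mapsto(1-s)^t$. The function $\ell$ is increasing and convex, so Lemma 2.4 and Jensen's inequality give
$$\mathbb E\,C_k(\mathbf R)\ \ge\ m\int_0^1\ell\Big(\frac{(k-n+n(1-s)^d)_+}{m}\Big)\,ds.\tag{2.3}$$

With $b=n-n(1-s)^d$, the right side becomes
$$\frac md\int_0^n\Big(1-\frac bn\Big)^{1/d}H(b)\,db,\qquad H(b)=\frac{\ell((k-b)_+/m)}{n-b}.$$
Here $\int_0^nH=I(k,m,n)$. The function $H$ is nonincreasing: for $b<k$ it is the product of the nonincreasing functions $\ell((k-b)/m)/(k-b)$ and $(k-b)/(n-b)$. The factor $(1-b/n)^{1/d}$ is also nonincreasing, with average $d/(d+1)$ on $[0,n]$. Chebyshev's integral inequality gives the lower bound $mI(k,m,n)/(d+1)$, which is (2.1).

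When $k=m=n$, expand $\ell(g)=\sum_lg^l/l$ in (2.3) to get the first inequality of (2.2). The second is Jensen's inequality for $1/(d+1/l)$, with weights $l^{-2}/\zeta(2)$. ∎

**Remark 2.7.** Since $\zeta(3)/\zeta(2)<0.731$, taking $\mathbf R$ to be a 0–1 matrix gives (1.3). In the other direction, the trapezoid rule gives, for every integer $d\ge1$,
$$\sum_{i>d}\frac1{i^2}>\frac1{d+1}+\frac1{2(d+1)^2}\ge\frac1{d+0.6}>\frac{0.6\,\zeta(2)}{d+0.6}.$$
So $n/d$ disjoint copies of $K_{d,d}$ have expected cost $\frac nd\sum_{i\le d}i^{-2}<\zeta(2)n/(d+0.6)$.

## 3. A SKETCH OF THE PROOF OF THEOREM 2.3

We encode the law of row $i$ by a convex function $\Phi_i$ on a simplex. The expected optimal cost is then a mixed-volume functional $\mathcal E$ of these functions. This functional makes sense for arbitrary continuous functions, and it is superadditive. The proof has three steps.

1. We perturb each $\Phi_i$ to $\Phi_i+t\psi_i$. The derivative of $\mathcal E$ at $t=0$ is $\sum_i\mathbb E\,\psi_i(p_i)$. By superadditivity, it is at least the value of $\mathcal E$ at the $\psi_i$, which does not involve the costs.
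2. We evaluate $\mathcal E$ when all the $\psi_i$ equal one symmetric convex function. This is a volume computation, and it produces $Q$.
3. We choose test functions for parts (i) and (ii), and remove a boundedness assumption.

## 4. SOME GEOMETRIC PROPERTIES OF MATCHINGS

For compact convex sets $K_1,\dots,K_N\subset\mathbb R^N$, let $\mathrm{MV}(K_1,\dots,K_N)$ be the coefficient of $\lambda_1\cdots\lambda_N$ in the polynomial $\mathrm{vol}(\sum\lambda_iK_i)$. We use the following standard facts [20, Chapter 5].

- **(M1)** MV is symmetric, translation invariant, monotone under inclusion, and Minkowski linear in each argument. Also $\mathrm{MV}(K,\dots,K)=N!\,\mathrm{vol}(K)$.
- **(M2)** The mixed volume of $N$ segments is the absolute determinant of their direction vectors.
- **(M3)** $\mathrm{MV}(K_1,\dots,K_N)$ is the integral of the support function of $K_1$ against a finite positive measure on the sphere. The measure depends only on $K_2,\dots,K_N$.
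- **(M4)** Let $P:\mathbb R^{N}\times\mathbb R\to\mathbb R^N$ be the map $P(x,z)=x+zv$. For compact convex sets in $\mathbb R^{N+1}$,
$$\mathrm{MV}(PK_1,\dots,PK_N)=\mathrm{MV}\big(K_1,\dots,K_N,[0,(-v,1)]\big).$$

Let $N\ge2$, and let $\Delta$ be the set of probability vectors in $\mathbb R^N$. We regard $\Delta$ as a subset of $\mathbb R^{N-1}$ by dropping a coordinate, so it has volume $1/(N-1)!$. The resulting measure does not depend on which coordinate is dropped. We identify a vector $c\in\mathbb R^N$ with the linear function $p\mapsto c\cdot p$ on $\Delta$.

**Definition 4.1.** Let $\psi_1,\dots,\psi_N$ be continuous real functions on $\Delta$, all at most $M$. Let $K(\psi_i)\subset\mathbb R^{N-1}\times\mathbb R$ be the convex hull of the graph of $\psi_i$ together with $\Delta\times\{M\}$. Define
$$\mathcal E(\psi_1,\dots,\psi_N)=NM-\mathrm{MV}\big(K(\psi_1),\dots,K(\psi_N)\big).$$

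Each of these bodies projects onto $\Delta$. By (M1) and (M4), adding a vertical segment of length $a$ to one of them increases the mixed volume by $a\,\mathrm{MV}(\Delta,\dots,\Delta)=a$. Hence $\mathcal E$ does not depend on $M$.

**Lemma 4.2.** *The functional $\mathcal E$ has the following properties.*

*(a) It is symmetric and nondecreasing in each argument. Adding a constant to one argument adds that constant to $\mathcal E$.*

*(b) If $\psi$ is convex, then $\mathcal E(\psi,\dots,\psi)=N!\int_\Delta\psi$.*

*(c) It is concave and positively homogeneous as a function of the tuple $(\psi_1,\dots,\psi_N)$. In particular, it is superadditive.*

*Proof.* Parts (a) and (b) follow from (M1) and the observation about vertical segments. Homogeneity follows by scaling the vertical axis.

For concavity we repeat Shephard's argument [21]. Consider $\psi_i+t\chi_i$ for $0\le t\le1$, with $M$ large. Let $\tilde K_i\subset\mathbb R^{N+1}$ be the convex hull of the points $(p,\psi_i(p),\chi_i(p))$ and $(p,M,0)$, for $p\in\Delta$. The map $(p,h,z)\mapsto(p,h+tz)$ sends $\tilde K_i$ to $K(\psi_i+t\chi_i)$. By (M4), the mixed volume of the images is
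$$\mathrm{MV}\big(\tilde K_1,\dots,\tilde K_N,[0,(0,-t,1)]\big).$$
In each direction, the support function of the last segment is convex in $t$. By (M3), so is the mixed volume. ∎

**Lemma 4.3.** *If a real $N\times N$ matrix $\mathbf A$ has rows $c_1,\dots,c_N$, then $\mathcal E(c_1,\dots,c_N)=\mathrm{opt}_N(\mathbf A)$.*

*Proof.* By linear programming duality there are numbers $\alpha_i,v_j$ with $c_{ij}\ge\alpha_i+v_j$ and $\sum\alpha_i+\sum v_j=\mathrm{opt}_N(\mathbf A)$. Lemma 4.2(a,b) gives
$$\mathcal E(c_1,\dots,c_N)\ge\sum_i\alpha_i+\mathcal E(v,\dots,v)=\sum_i\alpha_i+\sum_jv_j.$$

For the reverse inequality, order the rows so that the diagonal is optimal. The body $K(c_i)$ contains the segment from $(e_i,c_{ii})$ to $(e_{i+1},M)$, with indices taken modulo $N$. The $N$ direction vectors sum to the vertical vector of length $NM-\sum c_{ii}$. The horizontal parts of the first $N-1$ have determinant $\pm1$. By (M1) and (M2), the mixed volume is at least $NM-\sum c_{ii}$. ∎

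**Definition 4.4 (Transport cost).** For a bounded random vector $c\in\mathbb R^N$ and $p\in\Delta$, let
$$\Phi_c(p)=\inf\{\mathbb E(c\cdot X):X\text{ is a }\Delta\text{-valued measurable function of }c,\ \mathbb EX=p\}.$$

The function $\Phi_c$ is convex. It is also Lipschitz, because the mean of $X$ can be changed from $p$ to $p'$ by moving expected mass $\|p-p'\|_1/2$ between coordinates. Minimizing over all $X$ gives
$$\min_{p\in\Delta}\big(\Phi_c(p)+p\cdot y\big)=\mathbb E\min_j(c_j+y_j),\qquad y\in\mathbb R^N.\tag{4.1}$$

**Lemma 4.5.** *For a bounded random vector $c$ and continuous $\psi_2,\dots,\psi_N$,*
$$\mathcal E(\Phi_c,\psi_2,\dots,\psi_N)=\mathbb E\,\mathcal E(c,\psi_2,\dots,\psi_N).$$

*Proof.* In directions with negative vertical component, (4.1) says that the support function of $K(\Phi_c)$ is the expectation of that of $K(c)$. In the other directions both equal the support function of $\Delta\times\{M\}$. Now apply (M3). ∎

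Applying this one row at a time, and then Lemma 4.3, we find that a matrix $\mathbf A$ with independent bounded rows $c_1,\dots,c_N$ satisfies
$$\mathbb E\,\mathrm{opt}_N(\mathbf A)=\mathcal E(\Phi_{c_1},\dots,\Phi_{c_N}).\tag{4.2}$$

The next lemma lets one argument be arbitrary. The numbers $S_j$ in it are the weights of the S-matchings of [16].

**Lemma 4.6.** *Let $c_2,\dots,c_N\in\mathbb R^N$ be fixed rows, and let $S_j$ be the least cost of matching them to the columns other than $j$. For every continuous $\psi$,*
$$\mathcal E(\psi,c_2,\dots,c_N)=\min_{p\in\Delta}\big(\psi(p)+p\cdot S\big).$$

*Proof.* Let the minimum be $\gamma$, attained at $q$. Then $\psi$ dominates the linear function with coefficients $\gamma-S_j$. By Lemma 4.3, the left side is at least $\min_j(\gamma-S_j+S_j)=\gamma$.

For the reverse inequality, fix $\epsilon>0$. Choose $L$ such that $\psi(p)\le\psi(q)+\epsilon+L\|p-q\|_1/2$ on $\Delta$. Let $b$ be the random row that is $0$ in one position, drawn from $q$, and $L$ elsewhere. Then
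$$\Phi_b(p)\ge L\Big(1-\sum_j\min(p_j,q_j)\Big)=L\|p-q\|_1/2.$$
Lemmas 4.2(a), 4.5 and 4.3 now give
$$\mathcal E(\psi,c_2,\dots,c_N)\le\psi(q)+\epsilon+\mathbb E\min_j(b_j+S_j)\le\psi(q)+\epsilon+q\cdot S=\gamma+\epsilon.\qquad∎$$

## 5. PROOF OF THEOREM 2.3

The case $k=m=n=1$ is trivial, so assume $N:=m+n-k\ge2$. As in [16], we pad with zeros. Add $n-k$ zero rows and $m-k$ zero columns to $\mathbf C$, obtaining an $N\times N$ matrix $\mathbf A$.

A perfect matching of $\mathbf A$ contains at least $k$ entries of $\mathbf C$, and every $k$-matching of $\mathbf C$ extends to a perfect matching at no cost. The entries of $\mathbf C$ are positive. Hence the optimal perfect matchings of $\mathbf A$ are exactly the extensions, by zeros, of the smallest $k$-matching.

We regard a function on $\Gamma$ as a function on $\Delta$ through the first $n$ coordinates, and write
$$\mathcal E_k(\psi_1,\dots,\psi_m)=\mathcal E(\psi_1,\dots,\psi_m,0,\dots,0).$$
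Until the end of Step 3, assume that $\mathbf C$ is bounded. The transport cost of row $i\le m$ of $\mathbf A$ is then
$$\Phi_i(p)=\inf\Big\{\mathbb E\sum_{j\le n}c_{ij}X_j:X\text{ is a }\Gamma\text{-valued function of row }i,\ \mathbb EX=p\Big\}.$$
This function is continuous, convex and coordinatewise nondecreasing on $\Gamma$, and $\Phi_i(0)=0$.

**Step 1: The comparison inequality.**

**Lemma 5.1.** *Let $\mathbf C$ be bounded and admissible. For continuous $\psi_1,\dots,\psi_m$ on $\Gamma$,*
$$\sum_{i=1}^m\mathbb E\,\psi_i(p_i)=\frac{d}{dt}\Big|_{t=0}\mathcal E_k(\Phi_1+t\psi_1,\dots,\Phi_m+t\psi_m)\ \ge\ \mathcal E_k(\psi_1,\dots,\psi_m).$$

*Proof.* By Lemma 4.2(c), the function
$$f(t_1,\dots,t_m)=\mathcal E_k(\Phi_1+t_1\psi_1,\dots,\Phi_m+t_m\psi_m)$$
is concave on $\mathbb R^m$. We compute its partial derivatives at $0$.

Fix $i$, and let $c$ be row $i$ of $\mathbf A$. Let $S_j$ be the least cost of matching the other rows of $\mathbf A$ to the columns other than $j$. Lemmas 4.5 and 4.6 give
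$$f(te_i)=\mathbb E\min_{q\in\Delta}\big(\Phi_i(q)+t\psi_i(q)+q\cdot S\big).\tag{5.1}$$

Condition on the other rows. We claim that, almost surely, every minimizer $q$ at $t=0$ has $q_j=p_{ij}$ for $j\le n$. Take variables $X^{(l)}$ with mean $q$ that approach the infimum in Definition 4.4. By (4.1),
$$\mathbb E_c\big[(c+S)\cdot X^{(l)}-\min_j(c_j+S_j)\big]\to0.$$
So the mass that $X^{(l)}$ puts on columns not minimizing $c_j+S_j$ tends to $0$ in probability. If the smallest $k$-matching uses $(i,j)$, then $j$ is the only minimizing column. If it does not use row $i$, then all minimizing columns are added ones. Thus, for $j\le n$, $X^{(l)}_j$ converges in probability to the indicator that $(i,j)$ is used. Taking expectations proves the claim.

By compactness, minimizers in (5.1) can accumulate, as $t\to0$, only at minimizers for $t=0$. The minimum in (5.1) therefore has derivative $\psi_i(p_i)$ at $t=0$. Its difference quotients are bounded by $\max|\psi_i|$, so $\partial_if(0)=\mathbb E\,\psi_i(p_i)$.

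A concave function that has all its partial derivatives at a point is differentiable there [19, Theorem 25.2]. This proves the equality. For $t>0$, Lemma 4.2(c) gives
$$f(t,\dots,t)\ge f(0)+t\,\mathcal E_k(\psi_1,\dots,\psi_m),$$
which proves the inequality. ∎

**Step 2: Symmetric test functions.**

**Lemma 5.2.** *Let $\psi$ be continuous, symmetric, convex and coordinatewise nondecreasing on $\Gamma$, with $\psi(0)=0$. Then $\mathcal E_k(\psi,\dots,\psi)=m\,\mathbb E\,\psi(Q)$.*

*Proof.* For $\lambda>0$, the body $K(\psi)+\lambda K(0)$ lies over $(1+\lambda)\Delta$. Its top is at height $(1+\lambda)M$, and its bottom is the graph of
$$g(z)=\min\{\psi(p):p\in\Delta,\ p\le z\}.$$
Expanding its volume by (M1) gives
$$N!\int_{(1+\lambda)\Delta}g=\sum_{l=0}^N\binom Nl\lambda^l\,\mathcal E(\underbrace{\psi,\dots,\psi}_{N-l},\underbrace{0,\dots,0}_{l}).\tag{5.2}$$
We need the coefficient of $\lambda^{n-k}$.

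We first identify $g$. Put $\beta=1-\sum_{j>n}z_j$. If $\beta\le0$, then $g(z)=0$. Otherwise choose $s>0$ so that the vector $w=(\min(z_j,s))_{j\le n}$ has $|w|=\beta$. We claim that $g(z)=\psi(w)$.

The vector $w$ is feasible. By monotonicity, we need only compare it with vectors $p\in\Gamma$ such that $|p|=\beta$ and $p_j\le z_j$. For $0\le a\le s$,
$$\sum_j(p_j-a)_+=\beta-\sum_j\min(p_j,a)\ge\beta-\sum_{j\le n}\min(z_j,a)=\sum_j(w_j-a)_+.$$
For $a>s$ the last sum is zero, so the first sum is again at least the last. Thus $p$ majorizes $w$. Since $\psi$ is symmetric and convex, $\psi(p)\ge\psi(w)$, as claimed.

Now split the region $\beta>0$ according to the nonempty set $T=\{j\le n:z_j>s\}$, and let $t$ be its size. Write
$$z=\hat w+y,\qquad\hat w=(w,z_{n+1},\dots,z_N)\in\Delta.$$
The vector $y$ is supported on $T$ and has $|y|=\lambda$. Since $s=(1-\sum_{j\notin T}z_j)/t$, the point $\hat w$ is an injective affine function of $(z_j)_{j\notin T}$.

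Use as coordinates the $z_j$ with $j\notin T$, together with $t-1$ of the numbers $y_j=z_j-s$, $j\in T$. This change of variables is triangular, with Jacobian $1$. Up to a null set, the region is a product of two factors:

- $\hat w$ ranges over the points of $\Delta$ whose first $n$ coordinates attain their maximum at every index in $T$. This set does not depend on $\lambda$.
- $y$ ranges over a simplex of volume $\lambda^{t-1}/(t-1)!$.

Hence only the sets $T$ with $t=n-k+1$ contribute to the coefficient of $\lambda^{n-k}$ in (5.2). By symmetry, that coefficient is a constant times the average of $\psi(w)$ over
$$\{\hat w\in\Delta:w_1=\dots=w_{n-k+1}\ge w_{n-k+2}\ge\dots\ge w_n\}.$$
This set is the simplex with the $m$ vertices $u_{n-k+1},\dots,u_n,e_{n+1},\dots,e_N$. So the average is $\mathbb E\,\psi(Q)$.

We have shown that $\mathcal E_k(\psi,\dots,\psi)=\kappa\,\mathbb E\,\psi(Q)$, where $\kappa$ does not depend on $\psi$. For $\psi(p)=|p|$ the left side is $k$ by Lemma 4.3, while $\mathbb E|Q|=k/m$. Therefore $\kappa=m$. ∎

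**Step 3: Conclusion.**

*Part (i).* The functions $\min_{q\in\Gamma}(\psi(q)+L\|p-q\|_1)$ are symmetric, convex and $L$-Lipschitz, and they converge uniformly to $\psi$ as $L\to\infty$. So we may assume that $\psi$ is $L$-Lipschitz. Adding $L|p|-\psi(0)$ to $\psi$ changes both sides of (i) by $Lk/m-\psi(0)$. We may therefore assume that $\psi$ satisfies the hypotheses of Lemma 5.2. Lemmas 5.1 and 5.2 now give the inequality.

If the rows are identically distributed with exchangeable entries, then all the $\Phi_i$ equal one symmetric function $\Phi$. For $t\ge0$, Lemma 5.2 gives
$$\mathcal E_k(\Phi+t\psi,\dots,\Phi+t\psi)=m\,\mathbb E\,\Phi(Q)+tm\,\mathbb E\,\psi(Q).$$
The derivative formula of Lemma 5.1 then gives equality in (i).

*Part (ii).* Take $\psi_i(p)=-\min(p_j,s_i)$. This is the transport cost of a row that equals $-e_j$ with probability $s_i$ and is zero otherwise. Form a matrix from independent rows of this kind and $n-k$ zero rows. Its optimal cost is $-1$ if some row is nonzero, and $0$ otherwise. By (4.2),
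$$\mathcal E_k(\psi_1,\dots,\psi_m)=-1+\prod_i(1-s_i),$$
and Lemma 5.1 gives (ii).

*Unbounded costs.* Let $\mathbf C$ be any admissible matrix. For an integer $B\ge1$, replace $c_{ij}$ by $\min(c_{ij},B)+U_{ij}/B$, where the $U_{ij}$ are new independent uniform variables on $[0,1]$. The new matrix is bounded and admissible. It satisfies the hypothesis of the equality case if $\mathbf C$ does.

Almost surely, for all large $B$, its smallest $k$-matching occupies the same positions as that of $\mathbf C$. Conditioning on the rows other than $i$ of both $\mathbf C$ and $[U_{ij}]$, we see that its $i$th choice vector converges to $p_i$ in $L^1$. Both inequalities and the equality pass to the limit.

Finally, every symmetric polynomial on $\Gamma$ is a difference of two symmetric convex functions. These polynomials determine the law of the decreasing rearrangement. In the equality case all the $p_i$ have the same law, so their rearrangements have the law of $Q$. This proves Theorem 2.3. ∎

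## 6. THE COPPERSMITH-SORKIN FORMULA WITH UNEQUAL RATES

Corollary 2.6 loses a little when the rates are equal. Our second main result loses nothing in that case, and it compares whole distributions. Put
$$\rho(\mathbf R)=\frac1n\sum_{j=1}^n\Big(\frac1m\sum_{i=1}^mr_{ij}^2\Big)^{1/2}.$$

**Theorem 6.1.** *For every rate matrix $\mathbf R\ne0$, every $k\le\min(m,n)$ and every $x\ge0$,*
$$\mathbb P\big(C_k(\mathbf R)>x\big)\ \ge\ \mathbb P\big(C_k(\rho(\mathbf R)\mathbf J)>x\big).$$

**Corollary 6.2.** *For every rate matrix $\mathbf R\neq0$, we have $\mathbb E\,C_k(\mathbf R)\ge C(k,m,n)/\rho(\mathbf R)$. In particular, (1.2) holds.*

*Proof.* Integrate over $x$, and use scaling and (1.1). By the Cauchy–Schwarz inequality, $\rho(\mathbf R)$ is at most the root mean square of all the rates. ∎

### 6.1. Proof of Theorem 6.1

We equalize the rates two rows at a time. A matching takes at most two entries from two rows. So, once the other rows are fixed, the event $C_k>x$ forbids only single entries and pairs of entries. The next lemma treats every event of this form.

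Let $G$ be a finite simple graph, and let $Z$ be a set of its vertices. Give the vertices independent Poisson counts $N_v$ with means $\lambda_v\ge0$, and call $v$ *occupied* if $N_v>0$. Let $A$ be the event that no vertex of $Z$ is occupied and no edge has both ends occupied. Write $P(\lambda)=\mathbb P(A)$.

**Lemma 6.3.** *(a) $\log P$ is a convex function of the vector $(\lambda_v^2)$.*

*(b) If $G$ is bipartite, then $\log P$ is convex along every line segment in $\lambda$ on which the means are nondecreasing in one class and nonincreasing in the other.*

*Proof.* Deleting the vertices of $Z$ removes the term $-\sum_{v\in Z}\lambda_v$ from $\log P$, and this term has both convexity properties. So assume $Z=\emptyset$. By continuity, assume also that all $\lambda_v>0$.

Let $\mu$ denote expectation conditional on $A$. Let $B_v$ be the indicator that $v$ has an occupied neighbor, and let $U_v=1-B_v$. Write $v\leftrightarrow w$ for adjacency.

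Adding a point at $v$ multiplies $1_A$ by $U_v$. Adding points at both $v$ and $w$ multiplies it by $U_vU_w$ if they are equal or nonadjacent, and by $0$ if they are adjacent. The Poisson identity $\partial_v\mathbb Ef(N)=\mathbb E[f(N+e_v)-f(N)]$ therefore gives
$$\partial_v\log P=-\mu(B_v),\qquad\partial_v\partial_w\log P=\mathrm{Cov}_\mu(B_v,B_w)-1_{v\leftrightarrow w}\,\mu(U_vU_w).$$
A covariance matrix is positive semidefinite. Hence, along any smooth path $\lambda(t)$,
$$(\log P)''\ \ge\ -2\sum_{\text{edges }\{v,w\}}\dot\lambda_v\dot\lambda_w\,\mu(U_vU_w)-\sum_v\ddot\lambda_v\,\mu(B_v).\tag{6.1}$$
In (b) we have $\ddot\lambda=0$, and $\dot\lambda_v\dot\lambda_w\le0$ on every edge. This proves (b).

For (a), we claim that
$$\mu(B_v)\ \ge\ \sum_{w\leftrightarrow v}\lambda_w\,\mu(U_vU_w).\tag{6.2}$$
Let $w\leftrightarrow v$, and take a configuration in $A$ with $U_v=U_w=1$. It has $N_w=0$, so adding a point at $w$ multiplies its probability by $\lambda_w$. The new configuration lies in $A$, and $w$ is the only occupied neighbor of $v$. Both $w$ and the old configuration can be recovered from the new one. Summing over $w$ and over configurations proves (6.2).

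If each $\lambda_v^2$ is affine in $t$, then $\ddot\lambda_v=-\dot\lambda_v^2/\lambda_v$. Substituting this and (6.2) into (6.1) gives
$$(\log P)''\ \ge\sum_{\text{edges }\{v,w\}}\lambda_v\lambda_w\,\mu(U_vU_w)\Big(\frac{\dot\lambda_v}{\lambda_v}-\frac{\dot\lambda_w}{\lambda_w}\Big)^2\ \ge\ 0.\qquad∎$$

**Lemma 6.4.** *Neither of the following operations on two rows $i,i'$ of $\mathbf R$ increases $\mathbb P(C_k(\mathbf R)>x)$.*

*(a) For every $j$, replace both $r_{ij}$ and $r_{i'j}$ by $\big((r_{ij}^2+r_{i'j}^2)/2\big)^{1/2}$.*

*(b) Provided $r_{ij}\le r_{i'j}$ for every $j$, replace both by $(r_{ij}+r_{i'j})/2$.*

*The same holds for two columns.*

*Proof.* Take the rows to be 1 and 2, and condition on the other rows. Round the costs in rows 1 and 2 up to multiples of $\epsilon>0$. The rounded costs can be generated as $\epsilon\min\{l\ge1:N_{ijl}>0\}$, where the $N_{ijl}$ are independent Poisson variables with means $\epsilon r_{ij}$.

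If the other rows contain a $k$-matching of cost at most $x$, the conditional probability is zero for all rates. Otherwise, form a graph whose vertices are the triples $(i,j,l)$ with $i\in\{1,2\}$ and $l\epsilon\le x$. Such a vertex stands for an entry of cost $l\epsilon$ in position $(i,j)$.

Put a vertex in $Z$ if entries from rows $3,\dots,m$ complete it to a $k$-matching of cost at most $x$. Join a vertex of row 1 to a vertex of row 2 if the pair can be completed in this way. The rounded optimum exceeds $x$ exactly on the event $A$ of Lemma 6.3. Neither the graph nor $Z$ depends on the rates in rows 1 and 2.

Exchanging the rates of rows 1 and 2 does not change the conditional law of the rounded optimum. So $P$ has the same value at the original rates and at the exchanged rates. Operation (a) gives their midpoint in the coordinates $\lambda_v^2$. Operation (b) gives their midpoint along a segment of the kind in Lemma 6.3(b). In either case $P$ does not increase.

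Now average over the other rows and let $\epsilon\to0$. Rounding changes the optimum by at most $2\epsilon$, and $C_k$ has no finite atoms, so the probabilities converge. The statement for columns follows by transposition. ∎

*Proof of Theorem 6.1.* Let $y_i=(r_{ij}^2)_j$, and let $\bar y$ be the mean of these vectors. Apply Lemma 6.4(a) repeatedly, each time to a pair of rows that maximizes $\|y_i-y_{i'}\|_2$. Each step preserves $\bar y$ and lowers $\sum_i\|y_i-\bar y\|_2^2$ by $\frac12\|y_i-y_{i'}\|_2^2$. Hence every $y_i$ converges to $\bar y$.

The probability $\mathbb P(C_k>x)$ is continuous in the rates, since the law of $\min(c_{ij},x+1)$ is continuous in total variation. So this probability does not increase when we pass to the limit matrix. Column $j$ of that matrix has the constant rate $b_j=(\frac1m\sum_ir_{ij}^2)^{1/2}$.

Any two constant columns satisfy the proviso of Lemma 6.4(b). Applying the same averaging procedure to the numbers $b_j$ drives them all to their mean, which is $\rho(\mathbf R)$. ∎

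**Remark 6.5.** No exponent $p<2$ can replace $2$ in Theorem 6.1 for all matrix sizes. Let $\mathbf R$ be the $2\times2$ identity matrix. As $x\to0$, $\mathbb P(C_2(\mathbf R)\le x)$ is asymptotic to $x^2/2$, and $\mathbb P(C_2(\rho\mathbf J)\le x)$ is asymptotic to $\rho^2x^2$. So the comparison requires $\rho\ge2^{-1/2}$, whereas exponent $p$ would give $\rho=2^{-1/p}$.

With exponent 1, even (1.2) fails for every $k=m=n\ge2$. The diagonal matrix with diagonal rates $n$ has mean rate 1 and expected cost 1.

**Remark 6.6.** For positive rates there is an elementary upper bound to go with (1.2). Writing $c_{ij}=E_{ij}/r_{ij}$ with $E_{ij}\sim\exp(1)$ shows that $\mathbb E\,C_k(\mathbf R)$ is concave in the numbers $1/r_{ij}$. Averaging over row and column permutations gives
$$\mathbb E\,C_k(\mathbf R)\le C(k,m,n)\cdot\frac1{mn}\sum_{i,j}\frac1{r_{ij}}.$$
Thus $\mathbb E\,C_k(\mathbf R)=C(k,m,n)/r^*$ for some $r^*$ between the harmonic mean and the root mean square of the rates.

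## 7. CONCLUDING REMARKS

The i.i.d. exponential matrix is extremal in two senses. Among admissible matrices its choice vectors are, on average, the least spread out. Among exponential matrices with a given sum of squared rates, its optimal cost is stochastically the smallest. We leave two questions open.

The first is whether disjoint copies of $K_{d,d}$ minimize the expected assignment cost exactly, among bipartite graphs of integer average degree $d$. For these graphs, the only inequality that is not an equality in the proof of the first bound of (2.2) is Jensen's, in (2.3).

The second is whether the exponent in Theorem 6.1 can be lowered for large $k=m=n$. As $x\to0$, the theorem becomes $\mathrm{per}(\mathbf R)\le n!\,\rho(\mathbf R)^n$, which after rescaling the columns is the inequality of [6]. Bristiel and Caputo [3] proved that this permanent inequality holds with exponent $n\log n/\log n!$ in place of 2. We do not know whether the stochastic comparison does too.
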